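\documentclass[10pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,xcolor,hyperref}
\definecolor{shadecolor}{rgb}{0.9,0.9,0.9}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\tilde{x}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\occ}{occ}

\begin{document}
\title{One Infinite Tournament Determines Its Hidden Traits:\\ Rigidity of Mat\'ern Flows with Two or More Traits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Importance Statement}

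Trait-performance models explain who beats whom by giving each competitor a list of traits and each pair of lists an advantage. They predict that hierarchy depends on how many traits matter, how widely the traits are spread, and how regular the advantage function is. In applications the traits are usually unknown, and the data are wins and losses. A parameter that leaves no trace in those data cannot be tested, and the general theory of exchangeable arrays is discouraging: without further assumptions, even the number of traits is arbitrary. We show that this ambiguity disappears when advantage is drawn from a Mat\'ern model with two or more continuously distributed traits. The wins and losses in one infinite round-robin tournament then fix the number of traits, the regularity, and the position of every competitor in trait space, up to a common rigid motion and change of scale. In the large population limit, the traits in these models are observable.

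\section{Abstract}

Richland and Strang model the flow between competitors with traits $x,y\in\R^T$ by $\F(x,y)=\U(x,y)-\U(y,x)$, where $\U$ is a Gaussian process, and compute how the parameters of the model control hierarchy. We study the inverse problem. Let $T\ge2$ and let $\U$ be an isotropic Mat\'ern process of any regularity $0<\nu<\infty$. Draw traits $X_1,X_2,\dots$ from an unknown density that is positive and continuous on a connected, regular open set and is $O((1+|x|)^{-T-1})$. The density may depend on $\F$. We prove that the infinite array of signs of $\F(X_i,X_j)$ almost surely determines $T$, $\nu$, and all of the $X_i$ up to one Euclidean similarity. If the density is positive on all of $\R^T$, it determines the scale as well. For Gaussian traits drawn independently of $\F$, it therefore determines the roughness coefficients and the shared-endpoint correlation. The results persist when outcomes are random with an unknown link function. They give consistent posteriors and tests, though no finite-sample rates. The conclusion fails for one trait on an interval when $\nu>1$.

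\section{Background}

\subsection{Trait-Performance Flows}

A trait-performance model \cite{SAT} samples traits $X_i\in\R^T$ independently and places the flow $f(X_i,X_j)$ on the edge $(i,j)$, where $f(x,y)=-f(y,x)$. The expected balance between hierarchy and circulation is set by the graph and by the shared-endpoint correlation $\rho$, the correlation between $f(X_1,X_2)$ and $f(X_1,X_3)$. Similar competitors with a smooth $f$ have $\rho$ near its maximum, $1/2$ \cite{CS}.

Richland and Strang \cite{RS} draw $f$ from a Gaussian process (GP). They express $\rho$ in terms of the number of traits $T$, the Mat\'ern regularity $\nu$, and roughness coefficients that compare the spread of the traits to the length scale of the process. They propose these flows as null models, and they close by asking for hypothesis tests. They also leave open the case in which the traits have adapted to $f$.

Testing raises a prior question. If the traits are hidden, are $T$, $\nu$, and the roughness features of the data at all? The question is hardest when only the direction of each flow is recorded, as in dominance data.

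\subsection{What an Exchangeable Array Reveals}

For an unrestricted $f$ the answer is no. Relabel trait space by any measurable bijection and compensate in $f$, and the flow is unchanged. The uniqueness theory for exchangeable arrays identifies the trait space only as a measure space \cite{DJ,Kal}. Smoothness bounds do not remove the ambiguity, since a space-filling curve trades dimension against the H\"older exponent \cite{JO}. Comparing the opponents that two competitors beat does give an intrinsic metric \cite{LS}, and rooted motif counts can separate latent positions \cite{SR}. Neither construction returns the original coordinates. GP priors for such arrays were introduced as a modeling tool in \cite{LOGR}.

Latent geometry has been recovered under other assumptions. In random geometric graphs, the edge probability is assumed to be a monotone function of latent distance \cite{ACPV,HJM}. Whiteley, Gray, and Rubin-Delanchy \cite{WGR} recover latent geometry from a growing number of \emph{independent} random fields evaluated at the hidden points. A tournament offers one field and no monotone link to distance.

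The closest work is in spatial statistics. Anderes and Chatterjee \cite{AC} recover a planar $C^2$ deformation, up to a rigid motion, from one realization of a deformed isotropic field. They observe its real values on a known grid, and their theorem covers Mat\'ern fields with $\nu<1$. Excursion sets of smooth fields have also been used to study deformation \cite{Fou} and anisotropy \cite{ADD}, again in known coordinates. In our problem there are no coordinates, the dimension is unknown, the competing relabeling is only measurable, and only signs are observed. We know of no earlier identifiability theorem for Euclidean traits in this setting.

\subsection{Mat\'ern Tournaments}

We use the difference of utilities model of \cite{RS}. Measure traits in coordinates that make the utility isotropic, in units of $l/\sqrt{2\nu}$, where $l$ is its length scale. Its variance has no effect on signs.

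\begin{snugshade}
\begin{definition}\label{def}
\textbf{[Mat\'ern Tournament]} Let $T\ge2$ and $0<\nu<\infty$.
\begin{enumerate}
\item $\U$ is the centered GP on $\R^{2T}$ with covariance $h(|z|)=\int e^{i\xi\cdot z}(1+|\xi|^2)^{-\nu-T}d\xi$, and $\F(x,y)=\U(x,y)-\U(y,x)$.
\item $\Omega\subset\R^T$ is a connected open set that equals the interior of its closure. The probability density $p$ is positive and continuous on $\Omega$, vanishes elsewhere, and is bounded by a multiple of $w(x)=(1+|x|)^{-T-1}$. Both $\Omega$ and $p$ may depend on $\F$.
\item Given $(\F,p)$, the traits $X_1,X_2,\dots$ are independent with law $\pi=p\,dx$.
\end{enumerate}
The \emph{tournament} is the array $A_{ij}=\sign\F(X_i,X_j)$. We also allow $(T,\nu)$ to be random, in which case these statements hold conditionally on $(T,\nu)$.
\end{definition}
\end{snugshade}

Examples include the Gaussian traits of \cite{RS}, uniform traits on a ball, and either of these reweighted by a bounded, positive, continuous selection factor that depends on $\F$. A \emph{similarity} is a map $x\mapsto bOx+c$ with $b>0$ and $O$ orthogonal.

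\subsection{Outline and Aims}

We aim to show that $A$ determines the traits. Section \ref{sec:main} states the theorem. Section \ref{sec:map} reduces it to a statement about homeomorphisms that preserve the sign of the flow. That statement has different proofs on the two sides of $\nu=1$, which we outline in Sections \ref{sec:smooth} and \ref{sec:rough}. Section \ref{sec:gen} treats noisy outcomes, inference, and the failure for one trait. The Appendices contain the complete proofs.

\section{Results}

\subsection{Rigidity}\label{sec:main}

Primes denote a second model. The two models may be coupled in any way, so the second can be built specifically to imitate the first.

\begin{snugshade}
\begin{theorem}\label{thm:main}
\textbf{[Wins and Losses Determine the Traits]} Let $A$ and $A'$ be Mat\'ern tournaments, as in Definition \ref{def}, on a common probability space. Almost surely on the event $A=A'$,
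\[
T=T',\qquad \nu=\nu',\qquad X_i'=S(X_i)\ \text{ for all } i,
\]
for a single similarity $S$. If, in addition, $\Omega=\R^T$, then $S$ is an isometry.
\end{theorem}
\end{snugshade}

Applying an isometry to both inputs preserves the law of $\F$, so the last conclusion cannot be improved. There is no lower bound on the size of $\Omega$. The theorem applies to tightly clustered populations whose flows are arbitrarily close to a perfect hierarchy.

\subsection{From Outcomes to a Map Between Trait Spaces}\label{sec:map}

Let $N_x=\{y:\F(x,y)>0\}$ be the set of traits that $x$ beats. For an integrable weight $\psi\ge0$, define
\[
m_\psi(x)=\int_{N_x}\psi,\qquad d_\psi(x,\tx)=\int_{N_x\triangle N_{\tx}}\psi .
\]
Write $d_B$ when $\psi=\one_B$. The pseudometric $d_p$ is the neighborhood distance of \cite{LS}. Say that $x$ \emph{splits} an open set if $\F(x,\cdot)$ takes both strictly positive and strictly negative values there. Let $\Sigma_x$ be the set of $y\neq x$ such that $x$ splits every ball centered at $y$. These are the opponents at which the outcome for $x$ changes.

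\begin{snugshade}
\begin{lemma}\label{lem:opp}
\textbf{[Distinct Traits Beat Distinct Opponents]} Almost surely, the following hold for all $x\in\R^T$.
\begin{enumerate}
\item[(a)] The set $\{y:\F(x,y)=0\}$ is Lebesgue null. For some $\kappa>0$, $d_w(x,\tx)\le C|x-\tx|^\kappa$ on compact sets.
\item[(b)] Every nonempty open set is split by all but finitely many of its points.
\item[(c)] If $x$ splits a ball $B$, then for all $\eta,m>0$,
\[
\int w(\tx)\,\one\{|\tx-x|\ge\eta,\ d_B(x,\tx)\le t\}\,d\tx=O(t^m)\quad\text{as }t\to0 .
\]
Moreover, $d_B(x,\tx)>0$ for every $\tx\ne x$.
\item[(d)] If $x$ splits a connected open set $V$, then $\Sigma_x\cap V$ has positive $(T-1)$-dimensional Hausdorff measure.
\end{enumerate}
\end{lemma}
\end{snugshade}

The distances $d_p(X_i,X_j)$ are limiting frequencies, so they can be read from $A$. With Lemma \ref{lem:opp}, this turns the correspondence $X_i\mapsto X_i'$ into a homeomorphism between open sets. The main step is to show that this homeomorphism is rigid.

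\begin{snugshade}
\begin{theorem}\label{thm:local}
\textbf{[Local Rigidity]} For each $T\ge2$ and $0<\nu<\infty$ there is a set of flows of probability one with the following property. Let $\F$ and $\F'$ belong to the sets for $(T,\nu)$ and $(T,\nu')$. Let $\phi:V\to V'$ be a homeomorphism between connected open subsets of $\R^T$ that carries Lebesgue measure to a measure with a positive continuous density. If
\begin{equation}\label{eq:sign}
\F(x,y)\,\F'(\phi x,\phi y)\ge0\qquad\text{for all }x,y\in V,
\end{equation}
then $\nu=\nu'$ and $\phi$ is a similarity.
\end{theorem}
\end{snugshade}

The sets in Theorem \ref{thm:local} are those on which Lemma \ref{lem:opp} and the relevant one of Lemmas \ref{lem:smooth} and \ref{lem:rough} hold. Each lemma concerns a single sample path and holds at all points simultaneously. This is why $\phi$, $p$, and the coupling may depend on the flows.

\subsection{Differentiable Flows}\label{sec:smooth}

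When $\nu>1$, the ties $\{\F=0\}$ form a hypersurface away from critical points, and the geometry is stored in its fine roughness. Let $\Delta_ug(z)=g(z+u)-g(z)$. For a tuple $v=(v_1,\dots,v_k)$ of nonzero vectors in $\R^{2T}$, set
\[
\Delta_v=\Delta_{v_1}\cdots\Delta_{v_k},\qquad Q_\nu(v)=2\int_{\R^{2T}}\prod_{i=1}^k|e^{i\xi\cdot v_i}-1|^2\,|\xi|^{-2\nu-2T}d\xi .
\]

\begin{snugshade}
\begin{lemma}\label{lem:smooth}
\textbf{[Normals and Quadratic Variation]} Let $\nu>1$. Almost surely:
\begin{enumerate}
\item[(a)] For all $x$ and all nonzero $u\in\R^{2T}$, the set $\{y\in\Sigma_x:u\cdot\nabla\F(x,y)\ne0\}$ is open and dense in $\Sigma_x$.
\item[(b)] For all integers $k\ge\nu+T$, all tuples $v$, all $z=(x,y)$ with $x\ne y$, and all rational $\eta\in(0,1)$,
\[
\frac{1}{n\eps^{2\nu}}\sum_{j=1}^{n}\big(\Delta_{\eps v}\F(z+j\eps v_k)\big)^2\longrightarrow Q_\nu(v),\qquad n=\lceil\eps^{-\eta}\rceil,
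\]
as $\eps\to0$ through powers of two.
\end{enumerate}
\end{lemma}
\end{snugshade}

\textbf{Proof Outline for Theorem \ref{thm:local} when $\nu,\nu'>1$:} Partial win rates $m_\psi$ serve as coordinates in both models, so $\phi$ is $C^1$. Matching normals along the ties then makes $\phi$ nearly as smooth as the flows. The remaining roughness of $\phi$ could still imitate that of $\F$. However, $\phi$ acts on the two competitors separately, so a mixed difference removes it. Such differences can be taken tangent to the ties because $T\ge2$. The quadratic variations then force $\phi\times\phi$ to be conformal along the ties, and this forces $\phi$ to be a similarity. See Appendix \ref{app:smooth}. $\blacksquare$

\subsection{Rough Flows}\label{sec:rough}

When $\nu\le1$, there are no normals, and the distance $d_\psi$ itself becomes isotropic at small scales. Let
\[
\omega(\eps)=\Big(\tfrac8\pi\big(h(0)-h(\eps)\big)\Big)^{1/2}\sim
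\begin{cases}c\,\eps^\nu&\text{if }\nu<1,\\ c\,\eps\sqrt{\log(1/\eps)}&\text{if }\nu=1.\end{cases}
\]

\begin{snugshade}
\begin{lemma}\label{lem:rough}
\textbf{[Disagreements Measure Distance]} Let $\nu\le1$. Almost surely, there are Radon measures $\ell_x$ on $\R^T\setminus\{x\}$ such that:
\begin{enumerate}
\item[(a)] For every nonnegative $\psi\in C_c(\R^T)$ and every $x\notin\supp\psi$, $d_\psi(x,\tx)/\omega(|x-\tx|)\to\ell_x(\psi)$ as $\tx\to x$. The limit is continuous in $x$.
\item[(b)] $\Sigma_x\subset\supp\ell_x$ for every $x$.
\item[(c)] The measure $dx\,\ell_x(dy)$ is invariant under exchanging $x$ and $y$.
\end{enumerate}
\end{lemma}
\end{snugshade}

The measure $\ell_x$ is a local time of $\F(x,\cdot)$ at zero. Approximating local times by counting sign changes is a classical idea (see \cite{AW}). Here we need it at every $x$, together with positivity.

\textbf{Proof Outline for Theorem \ref{thm:local} when $\min(\nu,\nu')\le1$:} Part (a) gives $\nu=\nu'$ and shows that $\phi$ stretches all directions at $x$ by one factor $b(x)$. Part (c) shows that $b(x)=b(y)$ when $y\in\Sigma_x$. If $b$ were not constant, nearby competitors on one of its level sets would locally beat the same opponents, contrary to Lemma \ref{lem:opp}. See Appendix \ref{app:rough}. $\blacksquare$

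\subsection{Generalization}\label{sec:gen}

\subsubsection{Noisy Outcomes}

In practice, favorites sometimes lose and some pairs never meet. Let $W$ be a measurable skew-symmetric function with the same sign as $\F$ and $|W|\le1$. It may depend on $(\F,p)$, and it is chosen before the traits are sampled. A \emph{noisy record} is an array $Y_{ij}=-Y_{ji}\in[-1,1]$ whose entries for $i<j$ are conditionally independent with means $W(X_i,X_j)$. For example, a pair may meet with an unknown symmetric probability $q(x,y)>0$, and $x$ may then win with a logistic probability in $\F(x,y)$. Record $\pm1$ for the result and $0$ for no match. Taking $W=\sign\F$ recovers $A$.

\begin{snugshade}
\begin{corollary}\label{cor:noise}
\textbf{[Unknown Link and Schedule]} Theorem \ref{thm:main} remains true when the event $A=A'$ is replaced by the equality $Y=Y'$ of two noisy records.
\end{corollary}
\end{snugshade}

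\textbf{Proof:} We use the standard recovery of a kernel from path counts. Regard $W$ as an operator on $L^2(\pi)$, and fix $i\ne j$ and $m\ge2$. Average $Y_{ik_1}Y_{k_1k_2}\cdots Y_{k_{m-1}j}$ over self-avoiding paths among the first $n$ competitors. Paths with disjoint interiors are conditionally independent given $(W,p,X_i,X_j)$. So the average converges in $L^2$ to the kernel of $W^m$ at $(X_i,X_j)$.

The operator $W$ is skew-adjoint and Hilbert--Schmidt, with norm at most one. Hence $W-W(I+W^2)^k\to W$ in Hilbert--Schmidt norm. The left side is a fixed combination of powers $m\ge3$. Thus $W(X_i,X_j)$ is an iterated limit in probability of functions of $Y$ that do not depend on the model. Almost surely, $Y=Y'$ therefore implies $A=A'$. $\blacksquare$

\subsubsection{Estimation and Testing}

\begin{snugshade}
\begin{corollary}\label{cor:test}
\textbf{[Consistent Inference]} Place any prior on the models of Definition \ref{def} and their noisy records. Observe the outcomes among the first $n$ competitors.
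\begin{enumerate}
\item The posterior laws of $T$, of $\nu$, and of each ratio $|X_i-X_j|/|X_1-X_2|$ almost surely converge weakly to point masses at the true values.
\item If $\Omega=\R^T$ almost surely, the same holds for the distances $|X_i-X_j|$. If, moreover, the traits are Gaussian and drawn independently of $\F$, it holds for the roughness coefficients and for $\rho$.
\item Any two fixed models with different $(T,\nu)$ can be distinguished by tests whose error probabilities both tend to zero. So can any two such Gaussian-trait models with different $\rho$.
\end{enumerate}
\end{corollary}
\end{snugshade}

\textbf{Proof:} We follow Doob's argument \cite{Doob}. Draw two copies of all the hidden variables, conditionally independently given the infinite record $Y$. By Corollary \ref{cor:noise}, each listed quantity agrees in the two copies. For the second statement, note that the roughness coefficients and $\rho$ depend only on $T$, $\nu$, and the trait law up to isometry, and that the sample determines the trait law. The conditional law of each quantity given $Y$ is therefore a point mass. Martingale convergence gives the first two statements. For the third, give each model prior probability $1/2$ and select the one with the larger posterior probability. $\blacksquare$

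\subsubsection{One Trait Is Not Enough}

Take $T=1$, $\Omega=(0,1)$, and $\nu>1$, with $p$ fixed. The Cameron--Martin space of $\U$ contains a function equal to $x$ on $[0,1]^2$. Hence $\partial_x\F>0$ on the whole square with positive probability. On that event $A_{ij}=\sign(X_i-X_j)$, since $\F$ vanishes on the diagonal. Now take two such models with arbitrary densities and arbitrary regularities above one. Draw their flows independently, and couple their traits through quantiles. Then $A=A'$ with positive probability. So Theorem \ref{thm:main} is false without the assumption $T\ge2$.

\section{Discussion}

The forward theory in \cite{RS} predicts hierarchy from dimension, regularity, and roughness. For Mat\'ern flows with two or more Gaussian traits, all three can be read back from the wins and losses in one infinite tournament. Table \ref{tab} summarizes the results.

\begin{table}[h]
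\centering
\begin{tabular}{l|l}
\hline
Setting & Determined by the infinite tournament\\ \hline\hline
$T\ge2$, $0<\nu<\infty$, any $p$ in Definition \ref{def} & $T$, $\nu$, and the traits up to similarity\\
In addition, $\Omega=\R^T$ & the traits up to isometry\\
In addition, Gaussian traits independent of $\F$ & the roughness coefficients and $\rho$\\ \hline
$T=1$, $\nu>1$, $\Omega=(0,1)$ & with positive probability, only an ordering\\ \hline
\end{tabular}
\caption{Results summary. The first three rows also hold for noisy records.}\label{tab}
\end{table}

The results concern identifiability. They give neither a convergence rate nor an efficient algorithm, and they do not cover sparse schedules. The proof reads the geometry from finite regularity, so it does not cover the squared exponential kernel. We have also left open the case $T=1$ with $\nu\le1$, and whether the scale is determined when $\Omega\ne\R^T$. For applications, the next question is how many competitors are needed to estimate $T$ and $\nu$ to a given accuracy.

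\section{Appendices}

\subsection{Gaussian Preliminaries}

Constants may change from line to line, and in pathwise bounds they may depend on the path. A \emph{net argument} is a union bound over a finite net, followed by the Borel--Cantelli lemma along dyadic scales. Our almost sure events come from countably many conditions that are jointly measurable in $\nu$ and the fields, so they apply when $(T,\nu)$ is random. We use Dudley's bound, Gaussian concentration \cite{AT}, and three standard facts.

\textbf{(G1) Regularity} \cite{AT,Stein}. For noninteger $\alpha<\nu$, $\U$ is almost surely locally $C^\alpha$. Its $C^\alpha$ norm on a ball has a Gaussian tail that does not depend on the center. The function $h$ is smooth away from zero and decreases strictly to zero.

\textbf{(G2) Local nondeterminism} (cf.\ \cite{Pitt}). For $t\le1$, the variance of $\U(z)$ given its values outside $B(z,t)$ is at least $ct^{2\nu}$. Indeed, a smooth bump of height one supported in that ball has Cameron--Martin norm at most $Ct^{-\nu}$. Pair it with the error of any linear predictor and apply Cauchy--Schwarz. If also $t\le|x-y|/2$, the same bound holds for $\F(x,y)$ given $\U$ outside $B((x,y),t)$.

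\textbf{(G3) Zero sets.} Let $(G_1,\dots,G_m)$ be a centered Gaussian field on an open subset of $\R^n$ that is nondegenerate at each point. Suppose $G_i$ is almost surely locally H\"older with exponent $\alpha_i\le1$. Then its zero set almost surely has Hausdorff dimension at most $n-\sum\alpha_i$, and is empty if this number is negative. Indeed, if a cube of side $\eps$ contains a zero, then $|G_i|\le C\eps^{\alpha_i}$ at its center for all $i$. For fixed $C$, this has probability $O(\eps^{\sum\alpha_i})$, locally uniformly.

The spectral density of $\U$ is positive everywhere. So its values at distinct points form a nondegenerate vector. When $\nu>1$, this remains true if we add one directional derivative at each point.

\subsection{Proof of Lemma \ref{lem:opp}}

Fix $0<\alpha<\min(\nu,1)$.

\textbf{(a)} Let $\occ(x,a)=\int w(y)\one\{|\F(x,y)|\le a\}dy$. By (G2), the probability that $|\F(x,y_j)|\le a$, given $\F(x,y_i)$ for $i<j$, is at most $\min(1,Cat_j^{-\nu})$, where
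\[
t_j=\min\big(1,\ \tfrac12|y_j-x|,\ |y_j-y_1|,\ \dots,\ |y_j-y_{j-1}|\big).
\]
Integrate in $y_j$, separating the points with $t_j<a^{1/(2\nu)}$. For every $k$ this gives $\E\occ(x,a)^k\le C_ka^{k\kappa_0}$, where $\kappa_0=\min(\frac12,\frac{T}{2\nu})$.

Fix a compact set $K$. By (G1) and Borel--Cantelli, $|\F(x,y)-\F(\tx,y)|\le C(1+|y|)|x-\tx|^\alpha$ for $x,\tx\in K$ and all $y$. For small $a$, this is at most $a$ when $|x-\tx|\le a^{3/\alpha}$ and $|y|\le1/a$. The set $|y|>1/a$ has $w$-mass $O(a)$. Markov's inequality with large $k$, and a net argument with mesh $a^{3/\alpha}$, now give $\sup_K\occ(x,a)=O(a^{\kappa_0/2})$. So all the zero sets are null. The H\"older bound follows because $d_w(x,\tx)\le\occ(x,a)+O(a)$ when $|x-\tx|\le a^{3/\alpha}$.

\textbf{(b)} Suppose $x_1,\dots,x_k\in V$ are distinct and each satisfies $\F(x_i,\cdot)\ge0$ on $V$. Skew symmetry gives $\F(x_i,x_j)=0$ for all $i<j$. By (G3), no such tuple exists anywhere in $\R^T$ once $\alpha k(k-1)/2>kT$. The opposite sign is handled in the same way.

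\textbf{(c)} If $x$ splits $B$, then it splits a rational ball inside $B$, so assume $B$ is rational. There are closed rational balls $B^+,B^-\subset B$ of equal radius such that the event
\[
E_x=\{\F(x,\cdot)>0\text{ on }B^+,\quad \F(x,\cdot)<0\text{ on }B^-\}
\]
holds at every point of a rational ball $V$ containing $x$. There are countably many choices of $(B,B^\pm,V)$, so fix one. We claim that for all $\eta,m>0$,
\begin{equation}\label{eq:smallball}
\Pr\big(E_x,\ d_B(x,\tx)\le t\big)\le Ct^m\qquad\text{uniformly over deterministic }x\in V,\ |\tx-x|\ge\eta .
\end{equation}

Fix $k$. Since $T\ge2$, we can choose $k+2$ parallel segments from the inner half of $B^-$ to the inner half of $B^+$, at mutual distances at least $4c_k>0$. Keep $k$ of them that stay at distance at least $2c_k$ from both $x$ and $\tx$. Slide a ball of volume $4t$, and radius $s=Ct^{1/T}$, along each segment. On $E_x$, and for small $t$, the fraction of the ball covered by $N_x$ moves continuously from zero to one. Let $y_j$ be the first center on segment $j$ at which it equals $1/2$.

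If $d_B(x,\tx)\le t$, then $N_{\tx}$ covers between $1/4$ and $3/4$ of this ball. So $\F(\tx,\cdot)$ vanishes somewhere in it. By (G1), it follows that $|\F(\tx,y_j)|\le s^{\alpha/2}$ for all $j$, except on an event whose probability is smaller than any power of $t$.

The $y_j$ depend only on the restriction of $\U$ to $(\{x\}\times\R^T)\cup(\R^T\times\{x\})$. Condition on that restriction. The points $(\tx,y_j)$ lie at distance at least $\min(\eta,2c_k)$ from this set, from each other, and from the points $(y_i,\tx)$. By (G2), the $k$ inequalities hold with conditional probability at most $Cs^{k\alpha/2}$. Taking $k$ large proves \eqref{eq:smallball}.

Integrate \eqref{eq:smallball} against $w(\tx)$. Apply Markov's inequality and a net argument in $x\in V$ with mesh $t^{2/\kappa}$. By (a), moving $x$ to its net point changes $d_B(x,\tx)$ by $O(t^2)$. This proves the first statement. If $d_B(x,\tx)=0$ for some $\tx\ne x$, then by (a) a ball of radius $ct^{1/\kappa}$ around $\tx$ lies within $d_B$-distance $t$ of $x$. This contradicts the first statement for $m>T/\kappa$.

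\textbf{(d)} Consider the points near which $\F(x,\cdot)\ge0$, and the points near which $\F(x,\cdot)\le0$. These two sets are open, are disjoint by (a), and cover the complement of $\Sigma_x\cup\{x\}$. So every path from a negative value to a positive value meets $\Sigma_x\cup\{x\}$. Since $V\setminus\{x\}$ is connected, it contains a point of $\Sigma_x$. A small ball around that point contains a $(T-1)$-parameter family of parallel segments from negative to positive values. Each meets $\Sigma_x$. Projecting along them proves the claim. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:main} from Theorem \ref{thm:local}}

Write $d=d_p$ and $d'=d'_{p'}$. Let $G$ be the set of $x\in\overline\Omega$ that split $\Omega$, and define $G'$ in the same way. By Lemma \ref{lem:opp}(b), $G\cap\Omega$ is $\Omega$ minus a finite set. It is connected, and it almost surely contains every $X_i$. Also, almost surely, the empirical laws of the traits converge to $\pi$, and each $d(X_i,X_j)$ equals the limiting fraction of opponents beaten by exactly one of $i$ and $j$. Assume these statements for both models, and assume $A=A'$.

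\textbf{Step 1: A partial bijection.} Let $\Gamma$ be the closure of the set of pairs $(X_i,X_i')$. Let $\mu$ be a subsequential limit of their empirical laws. It is supported on $\Gamma$ and has marginals $\pi$ and $\pi'$. By continuity,
\begin{equation}\label{eq:gamma}
d(x,y)=d'(x',y'),\qquad \F(x,y)\F'(x',y')\ge0\qquad\text{for all }(x,x'),(y,y')\in\Gamma .
\end{equation}
Since zero sets are null, integrating over $(y,y')\sim\mu$ gives $\pi(N_x)=\pi'(N'_{x'})$. So, on $\Gamma$, $x\in G$ exactly when $x'\in G'$.

By Lemma \ref{lem:opp}(d), each point of $G$ splits a ball $B$ with closure in $\Omega$, and $d\ge c\,d_B$ for such a ball. The same holds in the second model. By Lemma \ref{lem:opp}(c) and \eqref{eq:gamma}, $\Gamma\cap(G\times G')$ is the graph of an injective map $\phi$, defined on some $D\subset G$. This graph has full $\mu$-measure, so $\phi$ carries $\pi$ to $\pi'$.

\textbf{Step 2: The domain is open.} Let $x_0\in D\cap\Omega$. Choose a ball $B'$ with closure in $\Omega'$, and choose $\eta>0$, so that every point of $K'=\overline B(\phi x_0,2\eta)$ splits $B'$. For a closed ball $K=\overline B(x_0,3s)\subset\Omega$, let $E$ be the projection of $\Gamma\cap(K\times K')$ onto $K$. Then $E$ is a compact subset of $D$. The restriction $\phi|_E$ has a compact graph, so it is continuous. After decreasing $s$, we have $\phi(E)\subset B(\phi x_0,\eta)$.

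Suppose some $x_1\in B(x_0,s)$ is not in $E$, and let $x_2$ be a point of $E$ nearest to it. For small $t$, there is a ball $B_t\subset K\setminus E$ of radius $t$ whose points lie within $2t$ of $x_2$. If $(x,x')\in\Gamma$ and $x\in B_t$, then $x'\notin K'$ and $d'(x',\phi x_2)=d(x,x_2)\le Ct^\kappa$. Using the coupling $\mu$,
\[
ct^T\le\pi(B_t)\le\pi'\big\{x':|x'-\phi x_2|\ge\eta,\ d'_{B'}(\phi x_2,x')\le Ct^\kappa\big\}.
\]
This contradicts Lemma \ref{lem:opp}(c). So $\Omega_0=D\cap\Omega$ is open and $\phi$ is continuous on it.

\textbf{Step 3: One similarity.} Step 2 also applies to $\phi^{-1}$. Invariance of domain therefore gives $T=T'$. It also shows that $\phi$ maps $\Omega_0$ homeomorphically onto an open subset of $\overline{\Omega'}$, and hence of $\Omega'$. The image of Lebesgue measure has the positive continuous density $p'/(p\circ\phi^{-1})$.

By \eqref{eq:gamma} and Theorem \ref{thm:local}, $\nu=\nu'$, and $\phi$ equals a similarity $S$ on a component $V$ of $\Omega_0$. If $x\in G\cap\Omega$ is a limit point of $V$, then $(x,Sx)\in\Gamma$. So $x\in\Omega_0$, and hence $x\in V$. By connectedness, $V=G\cap\Omega$. Thus $X_i'=S(X_i)$ for every $i$.

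\textbf{Step 4: The scale.} The translations $(x,y)\mapsto(x+s,y+s)$ preserve the law of $\F$. They act ergodically, because $h\to0$. Apply the ergodic theorem to a countable convergence-determining family of functions on $C(\R^{2T})$. Almost surely, the empirical law of the translates of $\F$ over $s\in B(0,R)$ converges weakly to the law of $\F$.

If $x,y,z$ form an equilateral triangle of side $t$, then $\F(x,y)$ and $\F(x,z)$ have correlation
\[
\varrho(t)=\frac{h(t)-h(\sqrt2\,t)}{h(0)-h(\sqrt2\,t)} .
\]
So, for all such triangles simultaneously, the product $\F(x+s,y+s)\F(x+s,z+s)$ is positive with limiting frequency $\frac12+\frac1\pi\arcsin\varrho(t)$, and is zero with limiting frequency zero. The same holds for $\F'$.

If $\Omega=\R^T$, then $\F(x,y)\F'(Sx,Sy)\ge0$ everywhere. If $S$ has ratio $b$, comparing frequencies gives $\varrho(t)=\varrho(bt)$ for all $t>0$. But $\varrho>0$ and $\varrho(t)\to0$ as $t\to\infty$. Hence $b=1$. $\blacksquare$

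\subsection{Common Setup for Theorem \ref{thm:local}}

The hypotheses are symmetric, so assume $\nu\le\nu'$. For $\psi\in C_c(V)$, define $\psi'\in C_c(V')$ by $\phi_*(\psi\,dy)=\psi'dy'$. Zero sets are null, so \eqref{eq:sign} gives, for all $x,\tx\in V$,
\begin{equation}\label{eq:transfer}
m_\psi(x)=m'_{\psi'}(\phi x),\qquad d_\psi(x,\tx)=d'_{\psi'}(\phi x,\phi\tx),\qquad \phi(\Sigma_x\cap V)=\Sigma'_{\phi x}\cap V' .
\end{equation}
Let $V_0$ be the set of points of $V$ that split $V$. It is $V$ minus a finite set. For $x\in V_0$, Lemma \ref{lem:opp}(d) shows that $\Sigma_x\cap V$ is nonempty and has no isolated points.

It is enough to prove that $\nu=\nu'$, and that $\phi$ is $C^1$ on $V_0$ with $D\phi/b$ orthogonal for a constant $b$. Then $\phi/b$ and its inverse preserve the lengths of curves. So $\phi$ is locally a similarity on $V_0$, which is connected and dense in $V$.

\subsection{Differentiable Flows}\label{app:smooth}

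\subsubsection{Proof of Lemma \ref{lem:smooth}}

\textbf{(a)} Openness follows from continuity. Fix $0<\beta<\min(1,\nu-1)$ and an integer $k>3T/\beta$. Consider the field
\[
\big(\F(x,y_j),\ u\cdot\nabla\F(x,y_j)\big)_{j\le k},
\]
indexed by $u\ne0$ and distinct points $x,y_1,\dots,y_k$. By (G3), its zero set has dimension at most $3T+kT-k(1+\beta)<k(T-1)$.

If density failed for some $(x,u)$, both functions would vanish on a nonempty relatively open subset of $\Sigma_x$. By Lemma \ref{lem:opp}(d), this subset contains $k$ disjoint compact sets, each of dimension at least $T-1$. Their product has dimension at least $k(T-1)$ \cite[Chapter 8]{Mat}. This is a contradiction.

\textbf{(b)} Fix $k$ and $\eta$, and restrict $(z,v)$ to a compact set of allowed values. Let $G_j=\eps^{-\nu}\Delta_{\eps v}\F(z+j\eps v_k)$ for $j\le n$. Each of the two utilities contributes a stationary sequence to $G$. Its spectral measure is the image, under $\xi\mapsto\xi\cdot v_k$ modulo $2\pi$, of the density
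\[
\prod_{i=1}^k|e^{i\xi\cdot v_i}-1|^2\,(\eps^2+|\xi|^2)^{-\nu-T}\le C(1+|\xi|)^{-2\nu-2T}.
\]
The integral of this bound over the hyperplane $\xi\cdot v_k=s$ is $O((1+|s|)^{-2\nu-1})$. So the spectral measure has a bounded density, and the covariance matrix of $G$ has bounded operator norm.

The covariance between the two contributions to $G_j$ is $O(\eps^{2k-2\nu})$, because $h$ is smooth away from zero and $z$ is off the diagonal. Hence $\E G_j^2\to Q_\nu(v)$ uniformly. By Gaussian concentration, $|G|$ differs from $(\E|G|^2)^{1/2}$ by more than $n^{1/4}$ with probability at most $Ce^{-c\sqrt n}$. Apply a net argument in $(z,v)$ with mesh $\eps^{\nu+1}$. Since $\F$ is locally Lipschitz, moving to a net point changes each $G_j$ by $O(\eps)$. $\blacksquare$

\subsubsection{Proof of Theorem \ref{thm:local} when $1<\nu\le\nu'$}

Choose a noninteger $\alpha\in(1,\nu)$ so close to $\nu$ that $\alpha+\beta>\nu$, where $\beta=\min(1,\alpha-1)$. Let $\Phi=\phi\times\phi$, and let $\nabla_1,\nabla_2$ denote the gradients in the two inputs.

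Call a pair $(x,y)$ of distinct points of $V_0$ \emph{regular} if $\F(x,y)=0$ and the four vectors $\nabla_i\F(x,y)$, $\nabla_i\F'(\Phi(x,y))$ are nonzero. In that case $y\in\Sigma_x$, so $\F'(\Phi(x,y))=0$ by \eqref{eq:transfer}. Regular pairs form a relatively open subset of $\{\F=0\}$ that is invariant under exchanging $x$ and $y$. Apply Lemma \ref{lem:smooth}(a) to both flows, and use \eqref{eq:transfer} to intersect the open dense sets. We obtain:
\begin{quote}
$(*)$ For each $x\in V_0$ there is a regular pair $(x,y)$ at which $\nabla_1\F$ and $\nabla_1\F'\circ\Phi$ avoid any prescribed finite family of proper subspaces of $\R^T$.
\end{quote}

\textbf{Step 1: $\phi$ is a $C^1$ diffeomorphism on $V_0$.} Fix $x_0\in V_0$. By $(*)$, choose regular pairs $(x_0,y_j)$, $j\le T$, at which the vectors $\nabla_1\F$ form a basis, and so do the vectors $\nabla_1\F'\circ\Phi$. Let $\psi_j\ge0$ be continuous, positive at $y_j$, and supported very close to it. By the implicit function theorem, $m_{\psi_j}$ is $C^1$ near $x_0$, with
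\[
\nabla m_{\psi_j}(x)=\int_{\F(x,\cdot)=0}\psi_j\,\frac{\nabla_1\F}{|\nabla_2\F|}\,d\mathcal H^{T-1}.
\]
Its direction at $x_0$ is close to that of $\nabla_1\F(x_0,y_j)$. So $m=(m_{\psi_j})_j$ is a local $C^1$ diffeomorphism. The same is true of $m'=(m'_{\psi_j'})_j$. By \eqref{eq:transfer}, $\phi=(m')^{-1}\circ m$ near $x_0$.

Near a regular pair, $\F$ and $\F'\circ\Phi$ are now $C^1$ functions with nonzero gradients, the same zeros, and the same signs. Therefore, at each regular pair there is $\lambda>0$ with
\begin{equation}\label{eq:normal}
\nabla_1\F=\lambda\,D\phi(x)^{\top}\,\nabla_1\F'\circ\Phi,\qquad \nabla_2\F=\lambda\,D\phi(y)^{\top}\,\nabla_2\F'\circ\Phi .
\end{equation}

\textbf{Step 2: Linking nearby traits to one reference.} Given $x_0\in V_0$, choose a regular pair $(x_0,y_1)$. By $(*)$ at $y_1$, choose a regular pair $(x_1,y_1)$ such that $\nabla_2\F(x_1,y_1)$ is not parallel to $\nabla_2\F(x_0,y_1)$. The implicit function theorem gives a $C^\alpha$ map $y(x)$, defined near $x_0$, such that
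\begin{equation}\label{eq:link}
(x,y(x))\ \text{ and }\ (x_1,y(x))\ \text{ are both regular.}
\end{equation}

\textbf{Step 3: $\phi$ is $C^\alpha$ on $V_0$.} Suppose $\phi\in C^j$ for an integer $1\le j<\alpha$, and let $\gamma=\min(j,\alpha-1)$. Then $\nabla\F$ and $\nabla\F'\circ\Phi$ are $C^\gamma$. Write $D\phi=bM$, where $b=|\det D\phi|^{1/T}$.

By $(*)$ and the implicit function theorem, near any point of $V_0$ there are $C^\alpha$ families of regular pairs $(x,y_i(x))$, $0\le i\le T$, with the following property. Any $T$ of the normals $n_i=\nabla_1\F$ are independent, and so are any $T$ of the normals $n_i'=\nabla_1\F'\circ\Phi$. Write $n_0=\sum_{i\ge1}c_in_i$ and $n_0'=\sum_{i\ge1}c_i'n_i'$. The coefficients are nonzero $C^\gamma$ functions of $x$. By \eqref{eq:normal}, a positive multiple of $D\phi^\top$ sends $n_i'$ to $(c_i/c_i')n_i$ for all $i\ge1$. That multiple is a $C^\gamma$ matrix, and normalizing its determinant shows that $M\in C^\gamma$.

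Now take norms in the two equations \eqref{eq:normal} and divide. At regular pairs, $b(x)/b(y)=g(x,y)$, where $g$ is built from $M$ and the gradients. So $g$ is positive and $C^\gamma$ on a neighborhood of those pairs. By \eqref{eq:link},
\[
b(x)=b(x_1)\,\frac{g(x,y(x))}{g(x_1,y(x))} .
\]
Thus $b\in C^\gamma$ and $\phi\in C^{\gamma+1}$. After finitely many repetitions, $\phi\in C^\alpha$.

\textbf{Step 4: Comparing the flows on a tangent plane.} Write $f\equiv g$ if $f(z)-g(z)$ is a polynomial plus $O(|z|^{\alpha+\beta})$ as $z\to0$. If $f,g$ are $C^\alpha$ maps and $f(0)=0$, then
\begin{equation}\label{eq:chain}
g\circ f\equiv Dg(0)\,f+g\circ Df(0).
\end{equation}
This is an elementary, pointwise form of paracomposition \cite{Ali}. To prove it, write $f=P_f+R_f$ and $g=P_g+R_g$, using Taylor polynomials of degree $\lfloor\alpha\rfloor$. Then
\[
P_g\circ f=P_g\circ P_f+Dg(0)R_f+O(|z|^{\alpha+1}).
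\]
Also, $|DR_g(u)|\le C|u|^{\alpha-1}$ and $|f(z)-Df(0)z|\le C|z|^{1+\beta}$. Hence $R_g\circ f=R_g\circ Df(0)+O(|z|^{\alpha+\beta})$. Adding these two expansions proves \eqref{eq:chain}.

Fix a regular pair, and translate both it and its image to the origin. Let $L=D\Phi(0)$ and $H=\nabla\F(0)^\perp$. Parameterize $\{\F=0\}$ locally by a $C^\alpha$ map $\zeta$ on $H$, with $\zeta(0)=0$ and $D\zeta(0)$ the inclusion. Both $\F\circ\zeta$ and $\F'\circ\Phi\circ\zeta$ vanish. By \eqref{eq:chain}, as functions on $H$,
\[
\F\equiv-\nabla\F(0)\cdot\zeta,\qquad \F'\circ\Phi\equiv-\nabla(\F'\circ\Phi)(0)\cdot\zeta .
\]
By \eqref{eq:normal}, $\F\equiv\lambda\F'\circ\Phi$ on $H$. One more application of \eqref{eq:chain} gives
\begin{equation}\label{eq:tangent}
\F(z)\equiv\lambda\F'(Lz)+\lambda\nabla\F'(0)\cdot\Phi(z),\qquad z\in H .
\end{equation}

The last term in \eqref{eq:tangent} is a function of the first competitor plus a function of the second. Since $T\ge2$, $H$ contains nonzero vectors $v_1=(u_1,0)$ and $v_2=(0,u_2)$. The operator $\Delta_{v_1}\Delta_{v_2}$ annihilates that term. Take $k\ge\nu'+T$ and any nonzero $v_3,\dots,v_k\in H$. The polynomial in \eqref{eq:tangent} can be taken to have degree below $\alpha+1<k$, so $\Delta_v$ annihilates it too.

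Choose a rational $\eta>0$ with $(1-\eta)(\alpha+\beta)>\nu$. Then, uniformly for $j\le\lceil\eps^{-\eta}\rceil$,
\[
\Delta_{\eps v}\F(j\eps v_k)=\lambda\,\Delta_{\eps Lv}\F'(j\eps Lv_k)+o(\eps^\nu).
\]
Apply Lemma \ref{lem:smooth}(b) to both flows. If $\nu<\nu'$, we get $Q_\nu(v)=0$, which is false. So $\nu=\nu'$, and
\begin{equation}\label{eq:Q}
Q_\nu(v)=\lambda^2Q_\nu(Lv).
\end{equation}

\textbf{Step 5: $L$ is conformal on $H$.} Write $L|_H=OP$, where $P$ is positive definite on $H$ and $O$ is an isometry onto $LH$. By isotropy, $Q_\nu(Lv)=Q_\nu(Pv)$. Integrate out the frequency normal to $H$ and change variables. Then \eqref{eq:Q} becomes $\int_H(1-\cos(\xi\cdot v_k))\,J(\xi)\,d\xi=0$, where
\[
J(\xi)=\Big(|\xi|^{-q}-\frac{\lambda^2}{\det P}\,|P^{-1}\xi|^{-q}\Big)\prod_{i<k}|e^{i\xi\cdot v_i}-1|^2,\qquad q=2\nu+2T-1 .
\]
The function $J$ is even, and it is integrable because $k-1>\nu$. The vector $v_k\in H$ is arbitrary. Letting $v_k\to\infty$ gives $\int J=0$. So the Fourier transform of $J$ vanishes, and $J=0$ almost everywhere. Hence $P$ is a multiple of the identity.

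\textbf{Step 6: Conclusion.} At a regular pair $(x,y)$, let $n_1=\nabla_1\F$ and $n_2=\nabla_2\F$. For $u\perp n_1$, the vectors $(u,0)$ and $(n_1,-|n_1|^2n_2/|n_2|^2)$ lie in $H$ and are orthogonal. By Step 5, $D\phi(x)u\perp D\phi(x)n_1$. So $n_1$ is an eigenvector of $D\phi(x)^\top D\phi(x)$.

If this matrix were not scalar, $(*)$ would supply a normal outside all of its eigenspaces. Hence $D\phi/b$ is orthogonal throughout $V_0$. Applying Step 5 to $v_1$ and $v_2$ gives $b(x)=b(y)$ at every regular pair. By \eqref{eq:link}, $b(x)=b(x_1)$ near $x_0$. So $b$ is constant on $V_0$. $\blacksquare$

\subsection{Rough Flows}\label{app:rough}

\subsubsection{Proof of Lemma \ref{lem:rough}}

\textbf{Step 1: Separating scales.} We use Bauerschmidt's finite range decomposition \cite{Bau}. Choose an even Schwartz function $f\ge0$ with $f(0)>0$, with Fourier transform supported in $[-1,1]$, and with $\int_0^\infty t^{2\nu+2T-1}f(t)\,dt=1$. Then
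\[
(1+|\xi|^2)^{-\nu-T}=\int_0^\infty t^{2\nu+2T-1}f\big(t\sqrt{1+|\xi|^2}\big)\,dt .
\]
By finite propagation speed for the Klein--Gordon equation, the integrand is the Fourier transform of a function supported in the ball of radius $t$.

Splitting the integral at $t=\delta$ writes $\U=\U^\lo+\U^\hi$, a sum of independent stationary isotropic fields in which $\U^\hi$ has range of dependence $\delta$. Realize these decompositions for all dyadic $\delta\le1$ by summing independent pieces, and write $\F=\F^\lo+\F^\hi$ accordingly.

The spectral density of $\U^\hi$ is comparable to $(\delta^{-2}+|\xi|^2)^{-\nu-T}$. So $\sigma^2:=2\operatorname{Var}\U^\hi\asymp\delta^{2\nu}$, and the proof of (G2) applies to $\U^\hi$ for $t\le\delta$. The spectral density of $\U^\lo$ is at most $C_m(1+|\xi|^2)^{-\nu-T}(1+\delta|\xi|)^{-m}$ for every $m$. So $\E|\nabla\U^\lo|^2\le C\delta^{2\nu-2}\log(1/\delta)$ for small $\delta$. By Dudley's bound, concentration, and Borel--Cantelli, almost surely, on every compact set, $\F^\lo\to\F$ uniformly and
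\begin{equation}\label{eq:grad}
|\nabla\F^\lo|\le\delta^{\nu-1}\log^2(1/\delta)\qquad\text{for all small }\delta .
\end{equation}

Let $g_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and set $\ell_x^\delta(dy)=g_\sigma(\F^\lo(x,y))\,dy$. Fix a nonnegative $\psi\in C_c(\R^T)$ and a closed ball $K$ disjoint from its support. Let $\theta=1/20$ and $\Lambda=\delta^{-3\theta}$. We will show that almost surely, for all small $\delta$,
\begin{equation}\label{eq:key}
\left|\frac{d_\psi(x,\tx)}{\omega(\eps)}-\ell_x^\delta(\psi)\right|\le\delta^{\theta/4}\,\ell^\delta_x(\psi)+C\delta^{3/2-\nu}
\end{equation}
for all $x,\tx\in K$ whose distance $\eps$ satisfies $\delta^{-\theta}\le\log(1/\eps)\le\delta^{-2\theta}$.

Fix one pair, allowing the range of $\log(1/\eps)$ to be wider by a factor of two at each end. Write $\omega=\omega(\eps)$. Both $\omega$ and $e^{-\Lambda}/\omega$ are smaller than any power of $\delta$. In Steps 2 and 3 we condition on a field $\U^\lo$ satisfying \eqref{eq:grad}. The set $K\times\supp\psi$ is separated from its mirror image. So, near this set and for small $\delta$, $\F^\hi$ has the law of $\sqrt2\,\U^\hi$.

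\textbf{Step 2: The conditional mean.} The increment $\F(x,y)-\F(\tx,y)$ has conditional variance
\[
\tfrac\pi2\omega^2-O\big(\eps^2\delta^{2\nu-2}\log(1/\delta)\big).
\]
By \eqref{eq:grad}, its conditional mean is at most $\eps\delta^{\nu-1}\log^2(1/\delta)\le\delta^{\theta/3}\omega$ in absolute value. For $\nu=1$, this uses the logarithm in $\omega$. The expected absolute increment is therefore $(1+O(\delta^{\theta/3}))\omega$.

The midpoint $\frac12(\F(x,y)+\F(\tx,y))$ is conditionally independent of the increment, because the two values have equal variances. Its density at $u$ is $g_\sigma(\F^\lo(x,y))+O((|u|+\omega)\sigma^{-2})$. The two values have opposite signs exactly when the absolute midpoint is less than half the absolute increment. Integrating in $y$, the variable $Z=d_\psi(x,\tx)/\omega$ has conditional mean
\begin{equation}\label{eq:mean}
\E Z=\big(1+O(\delta^{\theta/3})\big)\,\ell_x^\delta(\psi)+O(\omega\sigma^{-2}).
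\end{equation}

\textbf{Step 3: Concentration.} Partition the $y$ variable into cubes $I$ of side $\delta$, and write $Z=\sum_IZ_I$. By Dudley's bound, the supremum of $|\F^\hi(x,y)-\F^\hi(\tx,y)|$ over $y\in\supp\psi$ has mean $O(\omega\sqrt{\log(1/\omega)})=O(\omega\delta^{-\theta})$. So, outside an event of probability $e^{-\Lambda}$, all the increments of $\F$ are at most $\Lambda\omega$. In that case
\[
Z_I\le C\omega^{-1}O_I,\qquad O_I=\big|\{y\in I:|\F(x,y)|\le\Lambda\omega\}\big| .
\]

Since $\nu<T$, we have $\int_I\min(\delta,|y-y_1|,\dots,|y-y_{j-1}|)^{-\nu}dy\le Cj\delta^{T-\nu}$. Successive conditioning with (G2) for $\U^\hi$ then gives $\E O_I^k\le k!\,(C\Lambda\omega\delta^{T-\nu})^k$. So $O_I$ has an exponential tail. With $\tau=C\Lambda^2\delta^{T-\nu}$ for a suitable $C$, we get $\Pr(Z_I>\tau)\le3e^{-\Lambda}$. We always have $Z_I\le C/\omega$. So truncating every $Z_I$ at $\tau$ changes $\E Z$ by less than any power of $\delta$.

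The cubes fall into $3^T$ classes, and within each class the $Z_I$ are independent. Apply Bernstein's inequality to the truncated variables in each class. Their total variance is at most $\tau\E Z$. Outside an event of probability $C\delta^{-T}e^{-\Lambda}$,
\[
|Z-\E Z|\le C\big(\sqrt{\tau\Lambda\,\E Z}+\tau\Lambda\big)\le\delta^\theta\,\E Z+C\delta^{T-\nu-10\theta}.
\]
Since $T\ge2$, the last term is at most $C\delta^{3/2-\nu}$. With \eqref{eq:mean}, this proves \eqref{eq:key} for the fixed pair.

Now apply a net argument in $K$ with mesh $\exp(-\delta^{-5\theta/2})$. The number of pairs is $\exp(O(\delta^{-5\theta/2}))=e^{o(\Lambda)}$. Every fixed positive power of the mesh is smaller than any power of $\omega$. By Lemma \ref{lem:opp}(a), \eqref{eq:grad}, and the H\"older continuity of $h$, moving to net points changes the terms in \eqref{eq:key} by less than any power of $\delta$. This proves \eqref{eq:key} for all pairs.

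\textbf{Step 4: The limit.} The ranges of $\eps$ for $\delta$ and $\delta/2$ overlap. So \eqref{eq:key} gives, uniformly on $K$,
\[
|\ell_x^{\delta/2}(\psi)-\ell_x^\delta(\psi)|\le C\delta^{\theta/4}\ell_x^\delta(\psi)+C\delta^{3/2-\nu}.
\]
Both coefficients are summable over dyadic $\delta$. Hence $\ell_x^\delta(\psi)$ converges uniformly to a continuous limit $\ell_x(\psi)$, and for small $\delta$,
\begin{equation}\label{eq:lower}
\ell_x(\psi)\ge\tfrac12\ell_x^\delta(\psi)-C\delta^{3/2-\nu}.
\end{equation}
Every small $\eps$ lies in one of the ranges, so \eqref{eq:key} proves (a) for this $\psi$ and for $x$ in the interior of $K$.

Carry this out for all rational $K$, and for a countable family of $\psi$ that approximates every nonnegative $C_c$ function uniformly from above and below, with nearby supports. By monotonicity in $\psi$, the measures $\ell_x^\delta$ converge vaguely away from $x$, and (a) holds for all $\psi$. Part (c) follows because $g_\sigma(\F^\lo(x,y))$ is symmetric in $(x,y)$.

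For (b), let $\psi$ in the countable family be positive at a point of $\Sigma_x$, with $x\notin\supp\psi$. Near that point there is a fixed $(T-1)$-parameter family of parallel segments along which $\F(x,\cdot)$ passes from below $-c$ to above $c$. For small $\delta$, $\F^\lo(x,\cdot)$ passes from below $-\sigma$ to above $\sigma$ on each of them. By \eqref{eq:grad}, it lies in $[-\sigma,\sigma]$ on an interval of length at least $c\delta/\log^2(1/\delta)$. Hence
\[
\ell_x^\delta(\psi)\ge c\,\delta^{1-\nu}/\log^2(1/\delta).
\]
For small $\delta$, this makes the right side of \eqref{eq:lower} positive. $\blacksquare$

\subsubsection{Proof of Theorem \ref{thm:local} when $\nu\le1$ and $\nu\le\nu'$}

\textbf{Step 1: $\nu=\nu'$.} Fix $x\in V_0$ and $y\in\Sigma_x\cap V$. Let $\psi\ge0$ be continuous, positive at $y$, and supported close to it. By Lemma \ref{lem:rough}, $d_\psi(x,\tx)\ge c\,\omega(|x-\tx|)$ for $\tx$ near $x$.

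If $\nu'\le1$, the same lemma gives $d'_{\psi'}(\phi x,\phi\tx)\le C\omega'(|\phi x-\phi\tx|)$. If $\nu'>1$, use Lemma \ref{lem:smooth}(a) to choose $y$ with $\nabla_2\F'(\phi x,\phi y)\ne0$. Disagreements are then confined to a layer of thickness $O(|\phi x-\phi\tx|)$, so the same bound holds with $\omega'(\eps)=\eps$. In either case, \eqref{eq:transfer} gives
\[
\omega(|x-\tx|)\le C\omega'(|\phi x-\phi\tx|).
\]
If $\nu<\nu'$, this forces $|\phi x-\phi\tx|/|x-\tx|\to\infty$. Then $\phi^{-1}(B(\phi x,t))$ has volume $o(t^T)$, which contradicts the assumption on the image of Lebesgue measure. So $\nu=\nu'$.

\textbf{Step 2: $\phi$ is conformal.} Both $\ell_x(\psi)$ and $\ell'_{\phi x}(\psi')$ are positive. By \eqref{eq:transfer}, Lemma \ref{lem:rough}(a), and the asymptotics of $\omega$,
\[
b(x):=\lim_{\tx\to x}\frac{|\phi x-\phi\tx|}{|x-\tx|}=\left(\frac{\ell_x(\psi)}{\ell'_{\phi x}(\psi')}\right)^{1/\nu}.
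\]
The function $b$ is positive and continuous on $V_0$. So $\phi$ is locally bi-Lipschitz there, and $D\phi/b$ is orthogonal almost everywhere.

A locally bi-Lipschitz homeomorphism of a domain whose differential is almost everywhere a multiple of an orthogonal matrix is smooth. It is holomorphic or antiholomorphic when $T=2$, by Weyl's lemma, and M\"obius when $T\ge3$, by the Liouville theorem of Gehring and Reshetnyak \cite[Chapter 5]{IM}. Thus $\phi$ and $b$ are smooth on $V_0$.

\textbf{Step 3: Tied traits are stretched equally.} Using \eqref{eq:transfer} again, $\ell_x(\psi)=b(x)^\nu\ell'_{\phi x}(\psi')$ for every $\psi\in C_c(V\setminus\{x\})$. If $\psi_1,\psi_2\in C_c(V_0)$ have disjoint supports, then
\[
\int\psi_1(x)\,b(x)^{-\nu}\,\ell_x(\psi_2)\,dx=\int\psi_1'(x')\,\ell'_{x'}(\psi_2')\,dx' .
\]
By Lemma \ref{lem:rough}(c), the right side is symmetric in $\psi_1$ and $\psi_2$. So both $dx\,\ell_x(dy)$ and $b(x)^{-\nu}dx\,\ell_x(dy)$ are symmetric on $V_0\times V_0$, off the diagonal. Hence $b(x)=b(y)$ on their support. By Lemma \ref{lem:rough}(a,b), this gives
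\begin{equation}\label{eq:level}
\Sigma_x\cap V_0\subset\{y:b(y)=b(x)\}\qquad\text{for every }x\in V_0 .
\end{equation}

\textbf{Step 4: The stretch is constant.} Suppose $\nabla b\ne0$ somewhere. Choose an open set $O\subset V_0$ that is a box in a smooth coordinate system whose first coordinate is $b$. By Lemma \ref{lem:opp}(b), some $x\in O$ splits $O$.

The level set of $b$ through $x$ divides $O$ into two connected open sets. By \eqref{eq:level} and Lemma \ref{lem:opp}(d), $x$ splits neither of them. So $\F(x,\cdot)$ is almost everywhere positive on one and almost everywhere negative on the other.

Since $T\ge2$, this level set contains points $\tx\ne x$ arbitrarily close to $x$. The same reasoning applies to them, and by continuity the signs are the same. Thus $d_B(x,\tx)=0$ for every ball $B\subset O$. By Lemma \ref{lem:opp}(d), $x$ splits one of these balls. This contradicts Lemma \ref{lem:opp}(c). So $b$ is constant, and $\phi$ is a similarity. $\blacksquare$

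\end{document}
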